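# A DIMENSION THRESHOLD FOR THE GENERIC VALIDITY OF THE POINTBASED REGULARITY FORMULA FOR CONVEX MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia expressed the exact regularity bound of a closed convex multifunction $F\colon X\rightrightarrows Y$ between Banach spaces, over the interior of its range, as a limit of $\varepsilon$-coderivative norms. We remove the limit for generic right-hand sides under the following assumptions: the solution sets $F^{-1}(y)$ have dimension at most $n$, and the modulus of asymptotic uniform smoothness of $Y$ is $o(t^{(n+1)/2})$. Then, for all interior right-hand sides outside a meager set, the bound equals the coderivative norm at every solution. The exponent is optimal. For $Y=\ell_p$ the statement is true if $n<2p-1$ and false if $n>2p-1$, while the case $n=2p-1\ge2$ remains open. For $Y=c_0$ it is true for all finite $n$. For arbitrary $Y$ and separable solution sets we obtain, outside a $\sigma$-porous set of right-hand sides, a formula using only exact coderivatives at solutions of the unperturbed inclusion.

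**Key Words:** metric regularity, convex multifunctions, coderivatives, asymptotic smoothness, generic properties

**AMS Classification:** 49J53, 49J52, 46B20, 90C34

## 1 Introduction

Consider a multifunction $F\colon X\rightrightarrows Y$ between real Banach spaces and a point $(\bar x,\bar y)$ of its graph. The *exact regularity bound* $\operatorname{reg}F(\bar x,\bar y)$ is the infimum of the numbers $\ell>0$ such that
$$d\big(x;F^{-1}(y)\big)\le \ell\, d\big(y;F(x)\big)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$
When it is finite, $F$ is called *metrically regular* around $(\bar x,\bar y)$. For multifunctions with closed convex graph this happens exactly when $\bar y$ is interior to the range of $F$, by the Robinson–Ursescu theorem [2, 3]. At such points Mordukhovich and Nghia [1, Theorem 3.1] proved that
$$\operatorname{reg}F(\bar x,\bar y)=\lim_{\varepsilon\downarrow0}\|D^*_\varepsilon F^{-1}(\bar y,\bar x)\|.\tag{1.2}$$
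Ioffe and Sekiguchi [5] had earlier obtained a related formula in terms of the support function of the graph.

Both papers ask when one may put $\varepsilon=0$, that is, when
$$\operatorname{reg}F(\bar x,\bar y)=\|D^*F^{-1}(\bar y,\bar x)\|.\tag{1.3}$$
This *pointbased formula*, called perfect regularity in [5], holds in finite dimensions even without convexity [4]. It can fail when $\dim Y=\infty$. It is known for inequality systems perturbed in the supremum norm [6, 7]. It is also known under conditions requiring that weak$^*$ cluster points of certain unit multipliers in $Y^*$ keep norm one; see [5] and [1, Theorem 3.4]. These conditions break down already for linear inequalities perturbed in $c_0$ or $\ell_p$, $p<\infty$, once infinitely many constraints are asymptotically active. The general dual estimates in the later works [8, 9, 10] involve approximate normals or nearby points of the graph.

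This paper shows that (1.3) holds for most right-hand sides under assumptions of a different nature, with no condition on the multipliers. We say that (1.3) *holds generically for $F$* if there is a meager set $E\subset Y$ such that (1.3) is valid for every $\bar y\in\operatorname{int}(\operatorname{rge}F)\setminus E$ and **every** $\bar x\in F^{-1}(\bar y)$. The difficulty is that one exceptional set must serve uncountably many solutions.

Our main result, Theorem 3.1, states that (1.3) holds generically if the solution sets have dimension at most $n$ and the modulus of asymptotic uniform smoothness of some equivalent norm on $Y$ satisfies
$$\liminf_{t\downarrow0}\ t^{-(n+1)/2}\,\bar\rho_Y(t)=0.\tag{1.4}$$
Theorem 4.2 shows that the exponent cannot be lowered. If $Y=\ell_p$ and $n>2p-1$, then (1.3) can fail at some solution for every right-hand side in a ball. We do not settle the endpoint $n=2p-1\ge2$.

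For arbitrary $Y$, Theorem 3.3 refines the neighborhood formula of [1, Corollary 3.2] at every point where that formula applies. For separable solution sets it yields a generic formula in which the right-hand side does not move at all.

We are not aware of earlier results of this kind for (1.3), but several ingredients have known sources.

- Finding points of smoothness by perturbed optimization goes back to Ekeland and Lebourg [12]. We apply this idea to the volume of a parallel body of the solution set.
- Passing to a parallel body to gain curvature is in the spirit of Dudley [13].
- Asymptotic smoothness is used in differentiability theory in [11, 14]. The book [14] contains a trade-off between its power type and a dimension, for a different problem and with a different exponent.
- The argument for Theorem 3.3 is modeled on generic continuity results for subdifferentials and monotone operators [15, 16, 17].

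Section 2 collects definitions and lemmas, and Section 3 proves the formulas. Section 4 applies them to infinite convex systems and gives the counterexamples.

We write $\mathbb B_r(y)$ for the closed ball with center $y$ and radius $r$. In $\mathbb R^n$, the symbols $|\cdot|$, $\mathbb B$ and $\operatorname{vol}$ denote the Euclidean norm, its closed unit ball and the Lebesgue measure. The family of closed finite-codimensional subspaces of $Y$ is $\operatorname{cof}(Y)$. Upper limits at a point are taken over full, not punctured, neighborhoods.

## 2 Preliminaries

In Sections 2 and 3, $F\colon X\rightrightarrows Y$ is a multifunction between nontrivial Banach spaces with closed convex graph $G$, and $W:=\operatorname{int}(\operatorname{rge}F)$ is nonempty. For $(x,y)\in G$ and $\varepsilon\ge0$ the set of *$\varepsilon$-normals* is
$$N_\varepsilon(x,y):=\big\{(x^*,y^*)\ \big|\ \langle x^*,u-x\rangle+\langle y^*,v-y\rangle\le\varepsilon\ \text{ for all }(u,v)\in G\big\}.$$
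The *$\varepsilon$-coderivative* is $D^*_\varepsilon F^{-1}(y,x)(x^*):=\{y^*\mid(-x^*,y^*)\in N_\varepsilon(x,y)\}$, with $D^*:=D^*_0$. We abbreviate its norm by
$$\kappa_\varepsilon(x,y):=\|D^*_\varepsilon F^{-1}(y,x)\|=\sup\big\{\|y^*\|\ \big|\ (x^*,y^*)\in N_\varepsilon(x,y),\ \|x^*\|\le1\big\}.$$

**Lemma 2.1** [2], [1, Theorem 3.1] **(the limiting formula).** *If $(x,y)\in G$ and $y\in W$, then*
$$\operatorname{reg}F(x,y)=\lim_{\varepsilon\downarrow0}\kappa_\varepsilon(x,y)=\inf_{\varepsilon>0}\kappa_\varepsilon(x,y)<\infty .$$

In particular, at such points $\kappa_0(x,y)\le\operatorname{reg}F(x,y)$, and there is $\ell>0$ with
$$d\big(x;F^{-1}(v)\big)\le\ell\|v-y\|\quad\text{for all }v\text{ near }y.\tag{2.1}$$

The next lemma shows that the dimension and the separability of $F^{-1}(y)$ do not depend on $y\in W$. "The solution sets" will always mean these sets.

**Lemma 2.2 (directions of solution sets).** *The linear span $H$ of $F^{-1}(y)-F^{-1}(y)$ is the same for all $y\in W$. If $\dim H<\infty$ and $P$ is a bounded linear projection of $X$ onto $H$, then there are $a\in X$ and a bounded linear operator $T\colon Y\to X$ such that*
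$$x=Px+a+Ty\quad\text{for all }(x,y)\in G.$$

**Proof.** Let $y\in W$, $v\in\operatorname{rge}F$ and $x_1,x_2\in F^{-1}(v)$. Write $y=\lambda v+(1-\lambda)v'$ with $\lambda\in(0,1)$ and $v'\in\operatorname{rge}F$, and take $x'\in F^{-1}(v')$. Both points $\lambda x_i+(1-\lambda)x'$ lie in $F^{-1}(y)$. Hence $x_1-x_2$ belongs to the span of $F^{-1}(y)-F^{-1}(y)$, which proves the first claim.

It also follows that, for $(x,v)\in G$, the vector $x-Px$ depends only on $v$. The resulting map on $\operatorname{rge}F$ preserves convex combinations, so it extends to an affine map $v\mapsto a+Tv$ on $Y$. By (2.1) this map is bounded on some ball, and so $T$ is bounded. $\triangle$

The *modulus of asymptotic uniform smoothness* of $Y$ is
$$\bar\rho_Y(t):=\sup_{\|e\|=1}\ \inf_{Y_0\in\operatorname{cof}(Y)}\ \sup_{h\in Y_0,\ \|h\|\le t}\ \|e+h\|-1 .$$
We use the following standard facts; see [11]. The modulus vanishes in finite dimensions and does not increase on passing to closed subspaces. Moreover,
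$$\bar\rho_{c_0(\Gamma)}(t)=0\ \ (t\le1),\qquad \bar\rho_{\ell_p(\Gamma)}(t)\le \frac{t^p}{p}\ \ (1\le p<\infty),\qquad \bar\rho_{L^p}(t)=O\big(t^{\min\{p,2\}}\big)\ \ (1<p<\infty).\tag{2.2}$$

**Lemma 2.3 (asymptotic growth of the norm).** *Let $r,t,\eta>0$, $s\ge r$ and $\|v\|\le s$. Then there is $Y_1\in\operatorname{cof}(Y)$ such that*
$$\|v+h\|\le s\big(1+\bar\rho_Y(t/r)\big)+\eta\quad\text{for all }h\in Y_1,\ \|h\|\le t.$$

**Proof.** The vector $v$ is a convex combination of $se$ and $-se$ for some unit vector $e$. Choose $Y_1$ so that $\|e+h'\|\le1+\bar\rho_Y(t/r)+\eta/s$ whenever $h'\in Y_1$ and $\|h'\|\le t/r$. By symmetry the same holds for $-e$. Take $h'=h/s$ and use the convexity of the norm. $\triangle$

A set $A\subset Y$ is *porous at* $y\in Y$ if there is $\alpha>0$ such that, for all small $r>0$, the ball $\mathbb B_r(y)$ contains a ball of radius $\alpha r$ disjoint from $A$. A set is *$\sigma$-porous* if it is a countable union of sets that are porous at each of their points. Such sets are meager.

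Our last lemma is a version of the approximate projection argument familiar from the study of convex subregularity; cf. [18].

**Lemma 2.4 (exact normals over a prescribed right-hand side).** *Let $(\bar x,\bar y)\in G$, $y\in W$ and $c>0$ satisfy $d:=d(\bar x;F^{-1}(y))>c\|y-\bar y\|$. Then there is $x\in F^{-1}(y)$ with $\|x-\bar x\|\le2d$ and $\kappa_0(x,y)>c$.*

**Proof.** Note that $d>0$ and $y\ne\bar y$. Choose $\eta\in(0,1)$ with $(1-\eta)d>(1+\eta)c\|y-\bar y\|$. Ekeland's principle gives $x\in F^{-1}(y)$ with $\|x-\bar x\|\le2d$ that minimizes $\|\cdot-\bar x\|+\eta\|\cdot-x\|$ on $F^{-1}(y)$. By the convex sum rule there is a normal $x^*$ to $F^{-1}(y)$ at $x$ with
$$\|x^*\|\le1+\eta,\qquad\langle x^*,\bar x-x\rangle\ge(1-\eta)d .$$

The function $\mu(v):=\sup\{\langle x^*,u-x\rangle\mid u\in F^{-1}(v)\}$ is concave and vanishes at $y$. By (2.1) it is bounded below near $y$. Hence it has a supergradient $-y^*$ at $y$, which means that $(x^*,y^*)\in N_0(x,y)$. Testing this normal at $(\bar x,\bar y)$ gives $(1-\eta)d\le\|y^*\|\,\|y-\bar y\|$. Therefore $\kappa_0(x,y)\ge\|y^*\|/(1+\eta)>c$. $\triangle$

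## 3 Regularity Bounds via Exact Coderivatives

We begin with the main result. Besides the formula for the bound, it shows that the $\varepsilon$-normals themselves approach the exact normals in norm.

**Theorem 3.1 (generic pointbased calculation of the exact regularity bound).** *Let the solution sets of $F$ have dimension at most $n\in\mathbb N$, and let some equivalent norm on $Y$ satisfy* (1.4). *Then there is a meager set $E\subset Y$ such that, for every $y\in W\setminus E$ and every $x\in F^{-1}(y)$,*
$$\lim_{\varepsilon\downarrow0}\ \sup\Big\{d\big((x^*,y^*);N_0(x,y)\big)\ \Big|\ (x^*,y^*)\in N_\varepsilon(x,y),\ \|x^*\|\le1\Big\}=0\tag{3.1}$$
*and*
$$\operatorname{reg}F(x,y)=\|D^*F^{-1}(y,x)\|.\tag{3.2}$$
*The same set $E$ serves for all equivalent norms on $X$ and $Y$.*

**Proof.** *Step 1: reductions.* Since $\lambda N_\varepsilon=N_{\lambda\varepsilon}$ for $\lambda>0$, property (3.1) is unaffected by equivalent renormings.

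Property (3.1) also implies (3.2). Indeed, $\kappa_0=\kappa_0(x,y)$ is finite, so every exact normal satisfies $\|y^*\|\le\kappa_0\|x^*\|$. Given $\gamma>0$, (3.1) then yields $\kappa_\varepsilon\le\kappa_0(1+\gamma)+\gamma$ for small $\varepsilon$, and Lemma 2.1 applies.

Take $H,P,a,T$ from Lemma 2.2 and put
$$G_0:=\{(e,v)\in H\times Y\mid (e+a+Tv,v)\in G\}.$$
This is the closed convex graph of a multifunction $H\rightrightarrows Y$ with the same range as $F$. A pair $(x^*,y^*)$ belongs to $N_\varepsilon(x,y)$ if and only if $(x^*|_H,\,y^*+T^*x^*)$ is an $\varepsilon$-normal to $G_0$ at $(Px,y)$.

Suppose the latter pair is componentwise within $\gamma$ of an exact normal $(e^*,v^*)$ to $G_0$ at $(Px,y)$. Define
$$\tilde x^*:=x^*+(e^*-x^*|_H)\circ P,\qquad\tilde y^*:=v^*-T^*\tilde x^* .$$
Then $(\tilde x^*,\tilde y^*)\in N_0(x,y)$, with $\|\tilde x^*-x^*\|\le\|P\|\gamma$ and $\|\tilde y^*-y^*\|\le(1+\|T\|\|P\|)\gamma$. So it suffices to prove (3.1) for $G_0$.

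If $H=\{0\}$, this is immediate: $\varepsilon$-normals have norm at most $\varepsilon/r$ when $\mathbb B_r(y)\subset W$. Otherwise we replace $n$ by $\dim H$, which preserves (1.4). From now on $X$ is the Euclidean space $\mathbb R^n$, and the norm of $Y$ satisfies (1.4).

*Step 2: truncated solution sets.* Fix $m\in\mathbb N$. Put
$$K(y):=F^{-1}(y)\cap m\mathbb B,\qquad W_m:=\operatorname{int}\{y\mid K(y)\ne\emptyset\}.$$
The sets $K(y)$ are compact and convex. We need two continuity properties.

First, if $\mathbb B_{4r}(y_0)\subset W_m$, then
$$K(y)\subset K(y')+\frac{2m}{r}\|y-y'\|\,\mathbb B\quad\text{for all }y,y'\in\mathbb B_{3r}(y_0).\tag{3.3}$$
For $y\ne y'$, put $y'':=y'+r(y'-y)/\|y'-y\|\in\mathbb B_{4r}(y_0)$. Then $y'=(1-\lambda)y+\lambda y''$ with $\lambda\in(0,1)$ and $\lambda\le\|y-y'\|/r$. If $x\in K(y)$ and $x''\in K(y'')$, the point $(1-\lambda)x+\lambda x''$ lies in $K(y')$ and is within $2m\lambda$ of $x$.

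Second, for every $y\in W_m$ and $\eta>0$ there is $Y_2\in\operatorname{cof}(Y)$ with
$$K(y+h)\subset K(y)+\eta\mathbb B\quad\text{for all }h\in Y_2.\tag{3.4}$$
To see this, consider the compact set $C:=\{x\in m\mathbb B\mid d(x;K(y))\ge\eta\}$. Each point of $C\times\{y\}$ can be strictly separated from $G$. By compactness there are finitely many pairs $(x_i^*,y_i^*)$ such that every $x\in C$ satisfies
$$\langle x_i^*,x\rangle+\langle y_i^*,y\rangle>\sup_{(u,v)\in G}\big(\langle x_i^*,u\rangle+\langle y_i^*,v\rangle\big)$$
for some $i$. For $h\in Y_2:=\bigcap_i\ker y_i^*$ the set $C\times\{y+h\}$ is then disjoint from $G$, which gives (3.4).

*Step 3: the volume argument.* For $\delta>0$, let $O_{m,\delta}$ be the set of $y\in W_m$ for which there exist $t>0$ and $Y_0\in\operatorname{cof}(Y)$ with
$$K(y)\subset K(y+h)+2\delta t\,\mathbb B\quad\text{for all }h\in Y_0,\ \|h\|\le t.\tag{3.5}$$
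We claim that the interior of $O_{m,\delta}$ is dense in $W_m$.

Fix a ball $\mathbb B_{4r}(y_0)\subset W_m$ and define on it
$$V(y):=\operatorname{vol}\big(K(y)+\mathbb B\big),\qquad\omega(y):=\max\{r,\|y-y_0\|\}.$$
We have $0\le V\le M:=\operatorname{vol}((m+1)\mathbb B)$. Put $\Lambda:=(M+1)/r$.

A cap of $\mathbb B$ of height $s\le1$ contains a cone of height $s$ and base radius $\sqrt s$. Its volume is therefore at least $c_ns^{(n+1)/2}$, where $c_n>0$ depends only on $n$. Using (1.4), choose first $0<t\le\min\{r/2,1/\delta\}$ and then $\eta\in(0,1)$ so that
$$2(M+1)\bar\rho_Y(t/r)+(\Lambda+1)\eta+\big((1+\eta)^n-1\big)M<c_n(\delta t)^{(n+1)/2}.\tag{3.6}$$

Let $y$ minimize $V+\Lambda\omega$ over $\mathbb B_{3r}(y_0)$ up to the error $\eta$. Comparison with $y_0$ gives $\Lambda\omega(y)\le M+\Lambda r+1=2\Lambda r$, so $\omega(y)\le2r$. Apply Lemma 2.3 with $v=y-y_0$ and $s=\omega(y)$ to get $Y_1$. Take $Y_2$ from (3.4), and let $Y_0:=Y_1\cap Y_2$.

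Fix $h\in Y_0$ with $\|h\|\le t$. Then $y+h\in\mathbb B_{3r}(y_0)$ and $\omega(y+h)\le\omega(y)+2r\bar\rho_Y(t/r)+\eta$. The choice of $y$ gives
$$V(y+h)\ge V(y)-2(M+1)\bar\rho_Y(t/r)-(\Lambda+1)\eta.\tag{3.7}$$

Suppose that some $x\in K(y)$ satisfies $d(x;K(y+h))\ge\delta t$. Projecting $x$ onto $K(y+h)$, we find a unit vector $w$ with $\langle w,u\rangle\le\langle w,x\rangle-\delta t$ for all $u\in K(y+h)$. The cap
$$\{x+b\mid b\in\mathbb B,\ \langle w,b\rangle>1-\delta t\}$$
is then disjoint from $K(y+h)+\mathbb B$. By (3.4), both sets lie in $K(y)+(1+\eta)\mathbb B$. By convexity this last set is contained in $(1+\eta)(K(y)+\mathbb B)-\eta x$. Comparing volumes,
$$V(y+h)+c_n(\delta t)^{(n+1)/2}\le(1+\eta)^nV(y)\le V(y)+\big((1+\eta)^n-1\big)M .$$
Together with (3.7), this contradicts (3.6). Consequently
$$K(y)\subset K(y+h)+\delta t\,\mathbb B\quad\text{for all }h\in Y_0,\ \|h\|\le t .$$

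Now let $\|y'-y\|\le\min\{r/2,\ \delta tr/(4m)\}$. Applying (3.3) to the pairs $(y',y)$ and $(y+h,y'+h)$ shows that $y'$ satisfies (3.5) with the same $t$ and $Y_0$. Thus $y$ is interior to $O_{m,\delta}$, and the claim is proved.

*Step 4: compactness of approximate normals.* By Step 3, the set
$$E:=\bigcup_{m,j\in\mathbb N}\big(W_m\setminus O_{m,1/j}\big)$$
is meager. Let $y\in W\setminus E$ and $x\in F^{-1}(y)$, and fix an integer $m>|x|$. Then $x\in K(y)$, and $y\in W_m$ by (2.1).

Take $\varepsilon_k\downarrow0$ and $(x_k^*,y_k^*)\in N_{\varepsilon_k}(x,y)$ with $|x_k^*|\le1$. The sequence $(y_k^*)$ is bounded by Lemma 2.1. Given $j$, choose $t$ and $Y_0$ as in (3.5) with $\delta=1/j$. For each $h\in Y_0$ with $\|h\|\le t$ there is $u\in F^{-1}(y+h)$ with $|u-x|\le2t/j$. Hence $\langle y_k^*,h\rangle\le\varepsilon_k+2t/j$. By the Hahn–Banach theorem,
$$d\big(y_k^*;Y_0^\perp\big)=\big\|y_k^*|_{Y_0}\big\|\le\frac{\varepsilon_k}{t}+\frac2j .$$
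The annihilator $Y_0^\perp$ is finite-dimensional and $j$ is arbitrary, so the bounded sequence $(y_k^*)$ is totally bounded. A subsequence of $(x_k^*,y_k^*)$ therefore converges in norm, and its limit belongs to $N_0(x,y)$. This proves (3.1). $\triangle$

Combining the theorem with (2.2) gives explicit ranges of dimensions.

**Corollary 3.2 (classical spaces of right-hand sides).** *Let the solution sets of $F$ have dimension at most $n\in\mathbb N$. Then* (1.3) *holds generically for $F$ if $Y$ is isomorphic to a closed subspace of one of the following spaces:*

**(a)** *$c_0(\Gamma)$, with $n$ arbitrary;*

**(b)** *$\ell_p(\Gamma)$, with $p<\infty$ and $n<2p-1$;*

**(c)** *$L^p(\mu)$, with $3/2<p<\infty$ and $n\le2$.*

We now drop all assumptions on $Y$. By [1, Corollary 3.2], the regularity bound is the upper limit of $\kappa_0$ along the whole graph. Part (i) below shows that the right-hand sides may be confined to any set that is not porous at the reference point, for instance to any dense set. Part (ii) shows that, for separable solution sets, they generically need not move.

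**Theorem 3.3 (exact coderivatives over prescribed right-hand sides).** *Let $X$ and $Y$ be arbitrary Banach spaces.*

**(i)** *If $(\bar x,\bar y)\in G$, $\bar y\in W$, and $D\subset Y$ is not porous at $\bar y$, then*
$$\operatorname{reg}F(\bar x,\bar y)=\limsup_{\substack{(x,y)\to(\bar x,\bar y)\\ (x,y)\in G,\ y\in D}}\|D^*F^{-1}(y,x)\|.\tag{3.8}$$

**(ii)** *If the solution sets are separable, there is a $\sigma$-porous set $E\subset Y$ such that, for every $y\in W\setminus E$ and every $x\in F^{-1}(y)$,*
$$\operatorname{reg}F(x,y)=\limsup_{u\to x,\ u\in F^{-1}(y)}\|D^*F^{-1}(y,u)\|.\tag{3.9}$$

**Proof.** By its definition, $\operatorname{reg}F$ is upper semicontinuous on $G$. Since it majorizes $\kappa_0$ over $W$, the inequality "$\ge$" holds in both formulas.

(i) The point $\bar y$ lies in the closure of $D$. By (2.1), the upper limit in (3.8) is therefore taken over nonempty sets, and so it is nonnegative. We may thus assume that $\operatorname{reg}F(\bar x,\bar y)>0$. Take $0<c<c'<\operatorname{reg}F(\bar x,\bar y)$, and choose $\alpha\in(0,1/3)$ with $c'(1-3\alpha)>c(1+\alpha)$.

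Let $r>0$. By Lemma 2.1, after scaling by a factor at most one, there is $(x^*,y^*)\in N_{\alpha c'r}(\bar x,\bar y)$ with $\|x^*\|\le1$ and $\|y^*\|=c'$. Choose a unit vector $h_r$ with $\langle y^*,h_r\rangle\ge(1-\alpha)c'$. If $y\in\mathbb B_{\alpha r}(\bar y+rh_r)$ and $x\in F^{-1}(y)$, then
$$\|x-\bar x\|\ge\langle y^*,y-\bar y\rangle-\alpha c'r\ge c'(1-3\alpha)r .$$
Since $\|y-\bar y\|\le(1+\alpha)r$, we get
$$d\big(\bar x;F^{-1}(y)\big)>c\|y-\bar y\|\quad\text{for all }y\in\mathbb B_{\alpha r}(\bar y+rh_r).$$

These balls lie in $\mathbb B_{2r}(\bar y)$. As $D$ is not porous at $\bar y$, they meet $D$ for arbitrarily small $r$. So there are $y_k\in D\cap W$ with $y_k\to\bar y$ and $d(\bar x;F^{-1}(y_k))>c\|y_k-\bar y\|$. These distances tend to zero by (2.1). Lemma 2.4 gives $x_k\in F^{-1}(y_k)$ with $x_k\to\bar x$ and $\kappa_0(x_k,y_k)>c$. Letting $c\uparrow\operatorname{reg}F(\bar x,\bar y)$ proves (3.8).

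(ii) Michael's theorem [19] states that a lower semicontinuous multifunction from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection. By (2.1) it applies to $F^{-1}$ on $W$. Let $s$ be such a selection, let $(e_i)$ be dense in the separable space $H$ of Lemma 2.2, and put $s_i:=s+e_i$. For $i\in\mathbb N$ and rational $\rho,c>0$ define
$$A_{i,\rho,c}:=\big\{y\in W\ \big|\ \kappa_0(u,y)\le c\ \text{ for all }u\in F^{-1}(y)\text{ with }\|u-s_i(y)\|<\rho\big\}.$$
Let $E$ be the union, over all $(i,\rho,c)$, of the sets of points of $A_{i,\rho,c}$ at which $A_{i,\rho,c}$ is porous. Then $E$ is $\sigma$-porous.

Take $y\in W\setminus E$, $x\in F^{-1}(y)$, and a rational $c$ exceeding the right-hand side of (3.9). Choose a rational $\rho>0$ such that $\kappa_0(u,y)\le c$ for all $u\in F^{-1}(y)$ with $\|u-x\|<2\rho$. Since $x-s(y)\in H$, there is $i$ with $\|x-s_i(y)\|<\rho$.

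Then $y\in A_{i,\rho,c}$, so this set is not porous at $y$. By continuity of $s_i$, we have $\kappa_0(u,v)\le c$ for all $(u,v)\in G$ near $(x,y)$ with $v\in A_{i,\rho,c}$. Part (i) with $D=A_{i,\rho,c}$ gives $\operatorname{reg}F(x,y)\le c$. $\triangle$

Call a convex set *locally conical* at one of its points $x$ if it coincides near $x$ with a cone with vertex $x$. Polyhedra, affine sets and intervals have this property at each of their points.

**Corollary 3.4 (pointbased formula in arbitrary Banach spaces).** *Let the solution sets be separable, and let $E$ be as in Theorem* 3.3(ii). *If $y\in W\setminus E$ and $F^{-1}(y)$ is locally conical at $x$, then* (3.2) *holds. In particular,* (1.3) *holds generically whenever the solution sets have dimension at most one.*

**Proof.** If $u\in F^{-1}(y)$ is close to $x$, then $x$ and $2u-x$ both lie in $F^{-1}(y)$. Every $(x^*,y^*)\in N_0(u,y)$ therefore satisfies $\langle x^*,u-x\rangle=0$, and so belongs to $N_0(x,y)$. Thus $\kappa_0(u,y)\le\kappa_0(x,y)$, and (3.9) reduces to (3.2). $\triangle$

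## 4 Applications to Infinite Convex Systems

Let $A\colon X\to Z$ be a bounded linear operator between Banach spaces, and let $C\subset X$ be closed and convex. Let $f_i$, $i\in I$, be proper lower semicontinuous convex functions on $X$. Let $L$ be $c_0(I)$ or $\ell_p(I)$ with $1\le p\le\infty$. The multifunction $F\colon X\rightrightarrows Z\times L$ defined by
$$F^{-1}(z,b):=\{x\in C\mid Ax=z,\ f_i(x)\le b_i\ \text{ for all }i\in I\}\tag{4.1}$$
has closed convex graph. We equip $Z\times L$ with the maximum norm.

For $L=\ell_\infty(I)$, formula (1.3) is proved in [1] under a Slater condition when $\dim Z<\infty$, or when the inequalities are finitely many and affine and the reference solution is interior to $C$. The next result allows infinitely many equalities and inequalities together.

**Corollary 4.1 (generic regularity bounds of infinite systems).** *For system* (4.1), *the following assertions hold at all solutions, for right-hand sides interior to $\operatorname{rge}F$.*

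**(a)** *If $\ker A$ is separable, then* (3.9) *holds outside a $\sigma$-porous set of right-hand sides.*

**(b)** *If $\dim\ker A\le1$, then* (1.3) *holds outside a $\sigma$-porous set of right-hand sides.*

**(c)** *Let $\dim\ker A\le n$. Suppose that each of $Z$ and $L$ is finite-dimensional, or a space $c_0(\Gamma)$, or a space $\ell_p(\Gamma)$ with $(n+1)/2<p<\infty$. Then* (1.3) *holds outside a meager set of right-hand sides.*

**Proof.** The solution sets lie in translates of $\ker A$. So (a) and (b) follow from Theorem 3.3 and Corollary 3.4. Lemma 2.3 with $s=r=1$ gives $\bar\rho_{Z\times L}\le\max\{\bar\rho_Z,\bar\rho_L\}$, a trivial factor being omitted. Hence (c) follows from (2.2) and Theorem 3.1. $\triangle$

In the counterexamples to (1.3) in [1, Examples 4.7 and 4.8], the operator $A$ is the backward shift on $c_0$, whose kernel is one-dimensional. By (b), the failure in those systems is confined to a $\sigma$-porous set of right-hand sides.

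We next construct a countable convex system showing that the exponent in (1.4) is optimal.

**Theorem 4.2 (failure above the dimension threshold).** *Let $1\le p<\infty$. Let $Y$ be a Banach space whose dual contains unit vectors $e_k^*$, $k\in\mathbb N$, such that $\sum_k|\langle e_k^*,y\rangle|^p<\infty$ for all $y\in Y$. If $n>2p-1$, then there are a closed convex multifunction $F\colon\mathbb R^n\rightrightarrows Y$ and a ball $\mathbb B_r(0)\subset\operatorname{int}(\operatorname{rge}F)$ such that every $y\in\mathbb B_r(0)$ has a solution $x\in F^{-1}(y)$ with*
$$\|D^*F^{-1}(y,x)\|\le\frac14\quad\text{and}\quad\operatorname{reg}F(x,y)\ge\frac12 .$$

**Proof.** Note that $n\ge2$. Write $y_k:=\langle e_k^*,y\rangle$. By the closed graph theorem, $Qy:=(y_k)$ is a bounded operator from $Y$ to $\ell_p$. Put $c:=(4p\|Q\|^p)^{-1}$ and
$$g_k(y):=c\sum_{j<k}|y_j|^p,\qquad g(y):=c\sum_{j=1}^\infty|y_j|^p .$$
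These functions are convex and continuous. On the unit ball they are $\frac14$-Lipschitz and take values in $[0,\frac14]$.

Let $(a_k)$ be dense in the unit sphere of $\mathbb R^n$. Define the graph $G$ of $F$ by the inequalities
$$\psi_k(x,y):=\langle a_k,x\rangle+y_k+g_k(y)\le1,\qquad k\in\mathbb N.\tag{4.2}$$
We have $(0,y)\in G$ for $\|y\|\le\frac34$. Hence $\mathbb B_r(0)\subset\operatorname{int}(\operatorname{rge}F)$ for $r\le\frac12$. Also, since $y_k\to0$,
$$\limsup_{k\to\infty}\psi_k(x,y)\le|x|+g(y)\quad\text{for all }(x,y).\tag{4.3}$$

*Step 1: a solution with no active constraint.* Let $\|y\|\le r\le\frac12$. Put $R:=1-g(y)\in[\frac34,1]$ and $\tau_k:=\sum_{j\ge k}|y_j|^p$. For a unit vector $v$,
$$\psi_k(Rv,y)-1=y_k-c\tau_k-\frac R2|a_k-v|^2.\tag{4.4}$$
Suppose that $v\ne a_k$ and that this quantity is nonnegative. Then $k\in J:=\{k\mid y_k>c\tau_k\}$ and $|a_k-v|\le2\sqrt{y_k}$. So the unit vectors $v$ for which some constraint is active or violated at $(Rv,y)$ form a set of normalized surface measure at most
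$$C_n\sum_{k\in J}y_k^{(n-1)/2},$$
where $C_n$ depends only on $n$.

For $s>0$ the set $J_s:=\{k\in J\mid s/2<y_k\le s\}$ is finite. If it is nonempty and $k$ is its least element, then
$$s\ge y_k>c\tau_k\ge c\,(\#J_s)\,(s/2)^p .$$
Thus $\#J_s\le2^pc^{-1}s^{1-p}$. Since $0<y_k\le r$ for $k\in J$, summing over $s=2^{-i}r$ gives
$$\sum_{k\in J}y_k^{(n-1)/2}\le\frac{2^p}{c}\sum_{i=0}^\infty(2^{-i}r)^\theta,\qquad\theta:=\frac{n+1}2-p>0 .$$
Fix $r$, independently of $y$, so small that the measure above is less than one. Then each $y\in\mathbb B_r(0)$ admits a unit vector $v$ such that $x:=Rv$ satisfies
$$\psi_k(x,y)<1\ \text{ for all }k,\qquad|x|+g(y)=1.\tag{4.5}$$

*Step 2: the coderivative norm.* Let $h\in Y$ be a unit vector and let $\gamma>\frac14$. For small $s>0$ the point $(x',y'):=(x-s\gamma v,\,y+sh)$ satisfies
$$|x'|+g(y')\le1-s\gamma+s/4<1 .$$
By (4.3), all but finitely many of the inequalities (4.2) hold at $(x',y')$. By convexity they hold on the whole segment from $(x,y)$ to $(x',y')$. The remaining ones are strict at $(x,y)$ by (4.5), so an initial part of this segment lies in $G$.

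Every $(x^*,y^*)\in N_0(x,y)$ therefore satisfies $\langle y^*,h\rangle\le\gamma\langle x^*,v\rangle\le\gamma|x^*|$. It follows that $\kappa_0(x,y)\le\frac14$.

*Step 3: the regularity bound.* Let $k\to\infty$ along a subsequence with $a_k\to v$. By (4.4), $\psi_k(x,y)\to1$ along it. Choose unit vectors $h_k$ with $\langle e_k^*,h_k\rangle\ge\frac34$, and fix $t\in(0,\frac12]$. Every $u\in F^{-1}(y+th_k)$ satisfies
$$1\ge\psi_k(u,y+th_k)\ge\psi_k(x,y)-|u-x|+\frac{3t}4-\frac t4 .$$
Hence $d(x;F^{-1}(y+th_k))\ge t/2-o(1)$ along the subsequence, whereas $d(y+th_k;F(x))\le t$. Since $t$ is arbitrarily small, (1.1) forces $\operatorname{reg}F(x,y)\ge\frac12$. $\triangle$

Apply Theorem 4.2 to the coordinate functionals of $\ell_p$ and to an orthonormal sequence in a Hilbert space. Together with Corollaries 3.2 and 3.4, this locates the threshold.

**Corollary 4.3 (the dimension threshold).** *Consider the assertion that* (1.3) *holds generically for every closed convex multifunction $F\colon\mathbb R^n\rightrightarrows Y$.*

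**(a)** *For $Y=c_0$ it is true for all $n$.*

**(b)** *For $Y=\ell_p$, $1\le p<\infty$, it is true if $n<2p-1$ or $n=1$, and false if $n>2p-1$.*

**(c)** *For an infinite-dimensional Hilbert space $Y$ it is true if $n\le2$ and false if $n\ge4$.*

Finite dimensionality of the solution sets in Theorem 3.1 cannot be weakened to compactness, even for $Y=c_0$.

**Example 4.4 (failure at every point of the graph).** Let $X=Y$ be $c_0$ or $\ell_2$. Put
$$C:=\Big\{x\ \Big|\ \sum_k4^kx_k^2\le1\Big\},\qquad Ty:=\Big(\frac{k}{k+1}\,y_k\Big)_{k\in\mathbb N},\qquad F^{-1}(y):=Ty+C .$$
The set $C$ is compact and convex, and $W=Y$. Let $(x,y)\in G$ and $w:=x-Ty$. Then $(x^*,y^*)\in N_\varepsilon(x,y)$ if and only if $y^*=-T^*x^*$ and $x^*$ is an $\varepsilon$-normal to $C$ at $w$. The $k$-th coordinate functional is a $2^{1-k}$-normal to $C$ at $w$, and $\|T\|=1$. Lemma 2.1 therefore gives $\operatorname{reg}F(x,y)=1$.

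By the equality case of the Cauchy–Schwarz inequality, every nonzero exact normal to $C$ at $w$ is a positive multiple of $(4^kw_k)$. So the normal cone is $\{0\}$ or a single ray. Since $\|T^*x^*\|<\|x^*\|$ for all $x^*\ne0$, we get $\kappa_0(x,y)<1$. Thus (1.3) fails at every point of the graph. In particular, the upper limit in (3.9) cannot be omitted.

The last example uses a standard convex function on $c_0$. It shows that exceptional right-hand sides do occur, and that separability is needed in Theorem 3.3(ii).

**Example 4.5 (exceptional right-hand sides).** Let $Y=c_0$ with unit vectors $e_k$, and put $f(y):=\sup_k(y_k-1/k)$. Then $0\le f(y)\le\|y\|$.

First let $X=\mathbb R$ and $F^{-1}(y):=[f(y),\infty)$. For $u\ge0$ and $|t|\le1/k$ we have $(u,te_k)\in G$. Hence every exact normal at $(u,0)$ has $y^*=0$, and so $\kappa_0(u,0)=0$. On the other hand, $d(0;F^{-1}(te_k))\ge t-1/k$ for all $t>0$ and all $k$, which gives $\operatorname{reg}F(0,0)\ge1$. The sets $E$ in Theorems 3.1 and 3.3 must therefore contain the origin.

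Now let $\Gamma$ be the unit ball of $c_0$, let $X=\ell_\infty(\Gamma)$, and put
$$F^{-1}(y):=\{x\mid x_\gamma\ge f(y-\gamma)\ \text{ for all }\gamma\in\Gamma\}.$$
Again $W=Y$. Given $y\in\Gamma$, define $x\in F^{-1}(y)$ by $x_y:=0$ and $x_\gamma:=4$ for $\gamma\ne y$. If $u\in F^{-1}(y)$, $\|u-x\|\le1$ and $|t|\le1/k$, then $(u,y+te_k)\in G$. Hence $\kappa_0(u,y)=0$ for all such $u$. As before, $d(x;F^{-1}(y+te_k))\ge t-1/k$ gives $\operatorname{reg}F(x,y)\ge1$. So (3.9) fails at some solution for every $y$ in the unit ball.

**Concluding Remarks.** Corollary 4.3 decides the generic validity of (1.3) in every finite dimension for $c_0$, for $\ell_1$, and for $\ell_p$ whenever $2p$ is not an integer. The endpoint $n=2p-1\ge2$ remains open, and it includes three-dimensional solution sets with right-hand sides in a Hilbert space. At this endpoint the smoothness term and the cap volume in (3.6) have the same order in $t$, while the exponent $\theta$ in the proof of Theorem 4.2 is zero. Neither argument applies there.
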